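\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bbm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Or}{\mathcal{O}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbbm{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Sharp upper tails for Brownian motions with one-sided collisions from any deterministic initial condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
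For Brownian motions with one-sided collisions, Weiss computed the upper tail rate functions of the packed, flat and stationary initial conditions. We give an explicit asymptotic formula for the tail probability itself, valid for every deterministic initial condition. Its relative error tends to zero with the probability, uniformly in the initial condition, the particle, the time and the threshold. For deviations of a fixed size proportional to time, we deduce the rate function and the exact prefactor for periodic initial conditions of unit density, and for i.i.d.\ gaps of mean one under an exponential moment condition.
\end{abstract}

\section{Introduction}

Brownian motions with one-sided collisions are one of the basic integrable models of the KPZ universality class \cite{WFS17}. The particle $x_n$ is driven by a standard Brownian motion $B_n$, independent of the others, and is pushed to the right by $x_{n-1}$. For ordered initial positions the Skorokhod construction gives
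\begin{equation}\label{eqDef}
x_n(t)=\sup_{k\le n}\Big\{x_k(0)+\max_{0=t_{k-1}\le t_k\le\dots\le t_n=t}\ \sum_{i=k}^n\big(B_i(t_i)-B_i(t_{i-1})\big)\Big\},
\end{equation}
which we take as the definition. The value $x_k(0)=-\infty$ stands for an absent particle.

Three initial conditions have received most of the attention: the packed one, $x_k(0)=0$ for $k\ge1$; the flat one, $x_k(0)=k$ for $k\in\Z$; and the stationary one, with independent exponential gaps. For each of them and for fixed $a>0$, Weiss \cite{Wei25} computed the limit of $-t^{-1}\log\Pb(x_t(t)\ge(2+a)t)$. We denote the three limits by $r^{\rm packed}(a)$, $r^{\rm flat}(a)$ and $r^{\rm stat}(a)$. His proofs use a separate Fredholm determinant for each case, and in the first two cases they also give the prefactor. The packed rate and the stationary Lyapunov exponents appear already in \cite{Jan19}.

This paper determines $\Pb(x_n(t)>s)$ up to a factor $1+o(1)$ for every deterministic initial condition. The only assumption is that this probability is small. One formula thus covers moderate deviations, large deviations, and the far tail of a fixed number of particles. We then evaluate it, in the scaling of \cite{Wei25}, for periodic initial conditions of unit density and for i.i.d.\ gaps of mean one satisfying an exponential moment condition.

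The earlier tail results for general initial data that we know of do not identify the prefactor. Large deviation principles are known for the TASEP \cite{QT25} and the directed landscape \cite{DDV24}, and the sharp coefficient in the exponent is known for the KPZ equation \cite{GH22}. For the limiting KPZ distributions with deterministic or Brownian data, Ferrari and Vet\H{o} \cite{FV21} proved upper and lower bounds that differ by a polynomial factor. Exact prefactors are available in special geometries, such as point-to-point and flat last passage percolation \cite{BCT25,BCMS25,DS26}. For our model a Fredholm determinant for general initial data was found in \cite{NQR20}; we do not use it.

We treat the question as a barrier crossing problem for the largest eigenvalues of GUE minors, and count local maxima above the barrier. The scheme is Pickands' double sum method \cite{Pic69}. Resampling of the top line goes back to \cite{CH14}, and was combined with correlation inequalities to study upper tails in \cite{GH22}. Decorrelation estimates for the minors near the spectral edge were proved in \cite{PZ17}. The two-sided random walk that we find around a high point is a discrete counterpart of the Brownian behaviour of the upper tail field in \cite{LZ25}. The main work here is to obtain estimates that are sharp and uniform enough to be summed along an arbitrary barrier.

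\section{Main Results}

For $m>0$ and $x>2\sqrt m$, let $u>v$ be the roots of $w^2-xw+m=0$, and put
\begin{equation}\label{eqI}
\lambda=u-v=\sqrt{x^2-4m},\qquad I=\frac{u^2-v^2}{2}-m\log\frac uv,\qquad
q=\frac{m^me^{-m}}{\sqrt{2\pi}\,(m-1)!}\,\frac{e^{-I}}{\lambda^3}.
\end{equation}
These are functions of $(m,x)$, and $q$ is used only for integer $m$. We set $I(m,x)=0$ for $x\le2\sqrt m$.

Let $(x_k(0))_{k\le n}$ be a nondecreasing sequence in $[-\infty,\infty)$ with $x_n(0)$ finite. Given $t>0$ and $s\in\R$, define
\[
b_m=\frac{s-x_{n+1-m}(0)}{\sqrt t},\qquad m\ge1 .
\]
If $b_m<\infty$, write $u_m,v_m,\lambda_m,I_m,q_m$ for the values at $(m,b_m)$. Let $\Gamma_j$ be the partial sums of independent exponential variables of mean one. If $I_m>1$, put $L_m=\lfloor m^{2/3}I_m^{-1/3}\rfloor$ and
\begin{equation}\label{eqPi}
\pi_m=\Pb\big(\Gamma_j<u_m(b_{m+j}-b_m),\ 1\le j\le L_m\big)\;\Pb\big(\Gamma_j>v_m(b_m-b_{m-j}),\ 1\le j\le L_m\big).
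\end{equation}

\begin{theorem}\label{thmMain}
There are absolute constants $p_0,\gamma,C>0$ with the following property. For any deterministic initial condition and any $n,t,s$ as above such that $p:=\Pb(x_n(t)>s)\le p_0$, all $I_m$ exceed $1$, and
\begin{equation}\label{eqMain}
\bigg|\frac1p\sum_{m:\,b_m<\infty}q_m\pi_m-1\bigg|\le\frac{C}{|\log p|^{\gamma}}.
\end{equation}
\end{theorem}

The factor $q_m$ is asymptotically the probability that the term $k=n+1-m$ of \eqref{eqDef} exceeds $s$. The factor $\pi_m$ accounts for the requirement that this term beats its neighbours. Through it the tail depends on the microscopic arrangement of the particles.

\begin{remark}
Some cutoff in \eqref{eqPi} is necessary. For $x_k(0)=-|k|^{3/4}$, $k\le0$, the first factor would vanish for every $m$ if $L_m$ were replaced by $\infty$. We have not optimized $\gamma$.
\end{remark}

In the next two theorems $a>0$ is fixed, $t\to\infty$ through the integers, and $\sim$ means that the ratio tends to one. Given a positive function $\psi$ of $\theta>0$, define
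\begin{equation}\label{eqg}
\bar u=\frac{\theta}{1-e^{-\psi(\theta)}},\qquad \bar v=\frac{\theta}{e^{\psi(\theta)}-1},\qquad g(\theta)=\psi(\theta)+\frac{\theta^2}{2}\coth\frac{\psi(\theta)}2 .
\end{equation}

\begin{theorem}\label{thmPer}
Let $x_k(0)=k+\eta_k$, $k\in\Z$, be nondecreasing, where $\eta$ has period $d$. Take $\psi(\theta)=\theta$, and let $\theta$ be the unique solution of $g'(\theta)=2+a$. Then
\[
\Pb\big(x_t(t)>(2+a)t\big)\sim\frac{\bar u^2\,e^{-tr^{\rm flat}(a)}}{\theta^3\sqrt{2\pi t\,g''(\theta)}}\cdot\frac1d\sum_{k=1}^de^{\theta\eta_k}\Pi_k ,
\]
where $r^{\rm flat}(a)=(2+a)\theta-g(\theta)$, the sum is positive, and
\[
\Pi_k=\Pb\big(\Gamma_j<\bar u\,(x_k(0)-x_{k-j}(0))\ \forall j\ge1\big)\;\Pb\big(\Gamma_j>\bar v\,(x_{k+j}(0)-x_k(0))\ \forall j\ge1\big).
\]
\end{theorem}

Here $\bar ue^{-\bar u}=\bar ve^{-\bar v}$, and $-\bar u,-\bar v$ are the two Lambert branches in the formula for $r^{\rm flat}$ in \cite{Wei25}.

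Next let $x_0(0)=0$, and let the gaps $\zeta_k=x_k(0)-x_{k-1}(0)$, $k\in\Z$, be i.i.d., nonnegative and independent of the Brownian motions. Put
\[
\psi_+(\theta)=\log\E e^{\theta\zeta_1},\qquad\psi_-(\theta)=-\log\E e^{-\theta\zeta_1},
\]
and denote the corresponding functions \eqref{eqg} by $u_\pm,v_\pm,g_\pm$.

\begin{theorem}\label{thmRen}
Assume that $\E\zeta_1=1$, that $\psi_+$ is finite on $(0,\theta_{\max})$ for some $\theta_{\max}\in(0,\infty]$, and that $\psi_+(\theta)\to\infty$ as $\theta\uparrow\theta_{\max}$. Then $g_+'=2+a$ has exactly one solution $\theta_+$, and $g_-'=2+a$ has at most one solution $\theta_-$ at which $u_-v_->1$. With all functions evaluated at $\theta_\pm$ and $r_\pm=(2+a)\theta_\pm-g_\pm$,
\begin{equation}\label{eqRen}
\Pb\big(x_t(t)>(2+a)t\big)\sim\frac{u_+(1-v_+)}{\theta_+^2\sqrt{2\pi t\,g_+''}}\,e^{-tr_+}+\frac{u_-(1-v_-\psi_-')}{\theta_-^2\sqrt{2\pi t\,g_-''}}\,e^{-tr_-}.
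\end{equation}
The second term is omitted if $\theta_-$ does not exist. The coefficients are positive.
\end{theorem}

\begin{remark}
For $\zeta_1\equiv1$ only the first term is present, and we recover the flat case of \cite{Wei25}. For exponential gaps, $r_+=r^{\rm stat}(a)$ and $r_-=r_++a^2/2$, so that
\[
\Pb\big(x_t(t)>(2+a)t\big)\sim\frac{e^{-tr^{\rm stat}(a)}}{\theta_+\sqrt{2\pi t\,((1-\theta_+)^{-2}-1)}},\qquad\theta_+=\sqrt{a+\frac{a^2}4}-\frac a2 .
\]
\end{remark}

The two terms of \eqref{eqRen} come from maximizers $k>0$ and $k<0$ in \eqref{eqDef}. A similar pair of scenarios was found in the physics literature for the stationary KPZ equation \cite{JKM16}. The second term can dominate: if the gaps equal $0$ or $2$ with equal probability, then $r_+\sim a^2/2$ and $r_-\sim a^2/6$ as $a\to\infty$.

\section{Packed initial condition}\label{secPacked}

In this section and the next, $c,C>0$ and the constants implicit in $\Or$ and $\asymp$ are absolute, and ``large'' means larger than an absolute constant.

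Let $\Lambda_m=x_m^{\rm packed}(1)$. Reversing time and the order of the Brownian motions in \eqref{eqDef}, and rescaling, gives
\begin{equation}\label{eqBarrier}
\Pb(x_n(t)>s)=\Pb(\Lambda_m>b_m\text{ for some }m\ge1).
\end{equation}
We therefore need estimates on the sequence $(\Lambda_m)$. They start from the following known facts. Let $\varphi$ be the standard Gaussian density, $\Delta(\mu)=\prod_{i<j}(\mu_i-\mu_j)$, and $A_{m,x}(w)=w^me^{w^2/2-xw}$.

\begin{proposition}\label{propGUE}
Let $\mu^m_1\ge\dots\ge\mu^m_m$ be the eigenvalues of the $m\times m$ corner of an infinite GUE matrix with entries of variance one.
\begin{enumerate}
\item[(i)] \cite{Bar01} The sequence $(\Lambda_m)$ has the law of $(\mu_1^m)$, and we identify the two. For $l\le r$, the density of $(\mu^l,\dots,\mu^r)$ is
\[
\Delta(\mu^l)\Delta(\mu^r)\prod_{i}\varphi(\mu^r_i)\Big/\prod_{j<l}j!
\]
on the set where $\mu^{j+1}_i\ge\mu^j_i\ge\mu^{j+1}_{i+1}$ for all $i,j$.
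\item[(ii)] \cite[Theorem 1.3]{JN06} The points $(m,\mu^m_i)$ form a determinantal process. In contour integral form and up to conjugation, its kernel is
\[
K(m,y;r,x)=\frac1{(2\pi\ii)^2}\int\D w\oint\D z\,\frac{A_{m,y}(w)}{A_{r,x}(z)}\frac1{w-z}-\Id_{m<r,\,y<x}\frac{(x-y)^{r-m-1}}{(r-m-1)!},
\]
where $z$ runs over a circle around $0$ and $w$ over a vertical line to its right.
\item[(iii)] \cite{TW94} The variables $m^{1/6}(\Lambda_m-2\sqrt m)$ are tight.
\end{enumerate}
\end{proposition}

Write $x=2\sqrt m\cosh\alpha$, so that $u=\sqrt me^\alpha$, $v=\sqrt me^{-\alpha}$ and $I=m(\sinh2\alpha-2\alpha)$. Then
\begin{equation}\label{eqDer}
\partial_xI=\lambda,\qquad\partial_mI=-2\alpha,\qquad\det\operatorname{Hess}I=1/m,
\end{equation}
and $I$ is convex and $C^1$ on $(0,\infty)\times\R$. Considering $\alpha\le1$ and $\alpha\ge1$ separately, one finds
\begin{equation}\label{eqSize}
\begin{gathered}
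I\asymp\frac{\lambda^3}u,\qquad\frac uv\asymp1+\frac Im,\qquad\frac u\lambda\asymp1+\Big(\frac mI\Big)^{1/3},\\
v\lambda\asymp\min(m,m^{2/3}I^{1/3}),\qquad x-2\sqrt m\asymp\min(I^{1/2},I^{2/3}m^{-1/6}).
\end{gathered}
\end{equation}
With $\chi_m=\sqrt{2\pi m}\,m^me^{-m}/m!=1+\Or(1/m)$ we have
\begin{equation}\label{eqW}
q=\frac{\chi_m\sqrt m}{2\pi\lambda^3}e^{-I}\asymp W(I,m):=\frac{e^{-I}}{I\sqrt{1+I/m}} .
\end{equation}
The saddle points of $A=A_{m,x}$ are $u$ and $v$, with $A(u)/A(v)=e^{-I}$ and $A(u)A(v)=m^me^{-m-x^2/2}$. On the line through $u$ and the circle through $v$,
\begin{equation}\label{eqExp}
\begin{aligned}
\log\frac{A(u+\ii\tau)}{A(u)}&=m\Big(\log\Big(1+\frac{\ii\tau}u\Big)-\frac{\ii\tau}u\Big)-\frac{\tau^2}2=-\frac{\lambda\tau^2}{2u}+\Or\Big(\frac{m|\tau|^3}{u^3}\Big),\\
\log\frac{A(v)}{A(ve^{\ii\vartheta})}&=m(e^{\ii\vartheta}-1-\ii\vartheta)-\frac{v^2}2(e^{\ii\vartheta}-1)^2=v\lambda(e^{\ii\vartheta}-1-\ii\vartheta)+\Or(v^2|\vartheta|^3).
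\end{aligned}
\end{equation}
Taking real parts gives the global bounds
\begin{equation}\label{eqSteep}
|A(u+\ii\tau)|\le A(u)e^{-\lambda\tau^2/(2u)},\qquad|A(ve^{\ii\vartheta})|^{-1}\le A(v)^{-1}e^{-v\lambda(1-\cos\vartheta)}.
\end{equation}

Let $f_m$ be the density of $\Lambda_m$ and $\rho_m(x)=K(m,x;m,x)$. The first lemma is a classical Plancherel--Rotach estimate. We prove it because we need uniformity in $m\ge1$.

\begin{lemma}\label{lemOne}
If $I=I(m,x)$ is large, then $f_m(x)$ and $\rho_m(x)$ equal $\lambda q\,(1+\Or(I^{-1/2}))$, while $\Pb(\Lambda_m>x)$ and $\int_x^\infty\rho_m$ equal $q\,(1+\Or(I^{-1/2}))$.
\end{lemma}

\begin{proof}
Take $w=u+\ii\tau$ and $z=ve^{\ii\vartheta}$ in the kernel. Then $|\lambda/(w-z)-1|\le(|\tau|+v|\vartheta|)/\lambda$. We integrate this error and those in \eqref{eqExp} against the bounds \eqref{eqSteep}, using $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$. Each has relative size $\Or(\sqrt{u/\lambda^3})$. Hence
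\[
\rho_m(x)=e^{-I}\frac v\lambda\sqrt{\frac u{2\pi\lambda}}\Big(h(v\lambda)+\Or\big((v\lambda I)^{-1/2}\big)\Big),\qquad h(M)=\frac1{2\pi}\int_{-\pi}^\pi e^{M(e^{\ii\vartheta}-1-\ii\vartheta)+\ii\vartheta}\,\D\vartheta .
\]
We claim that $h(v\lambda)=\chi_m(2\pi v\lambda)^{-1/2}(1+\Or(I^{-1/2}))$. If $v\lambda\ge\sqrt I$, this is Laplace's method together with $m\ge v\lambda$. Otherwise \eqref{eqSize} gives $m\le C\sqrt I$ and $v\lambda=m(1-v/u)=m(1+\Or(I^{-1/2}))$. The claim then follows from $h'(M)=\Or(M^{-3/2})$ and the residue $h(m)=\chi_m/\sqrt{2\pi m}$.

This proves the statement on $\rho_m(x)$. It can be integrated, since $\partial_xq=-\lambda q(1+\Or(1/I))$. Finally, the two-point function of the GUE is at most $\rho_m(x)\rho_m(y)$, so $0\le\rho_m(x)-f_m(x)\le\rho_m(x)\int_x^\infty\rho_m$.
\end{proof}

A nonnegative function is called $\mathrm{MTP}_2$ if $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$. We use the following facts from \cite{KR80}. Products and marginals of such functions are $\mathrm{MTP}_2$. Under an $\mathrm{MTP}_2$ density, decreasing functions are positively correlated, and the conditional law of some coordinates is stochastically increasing in the values of the others. The functions $(a-b)_+$ and $\Id_{a\ge b}$ are $\mathrm{MTP}_2$. So these facts apply to the eigenvalue array, and to $(\Lambda_1,\dots,\Lambda_N)$.

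Put $D_m(x)=\prod_{i=1}^{m-1}(x-\mu^{m-1}_i)_+$, and
\[
F_m^+(x)=\varphi(x)\|D_m(x)\|_{L^2},\qquad F_m^-(x)=\|D_m(x)\|_{L^2}/(m-1)! .
\]
For $l<r$ and $y\le x$, the \emph{bridge} $U^{y,x}=(U_l,\dots,U_r)$ consists of $U_l=y$, $U_r=x$, and the order statistics of $r-l-1$ independent uniform points of $[y,x]$.

\begin{lemma}\label{lemDens}
Let $l<r$, and let $f_{l,r}$ be the density of $(\Lambda_l,\dots,\Lambda_r)$.
\begin{enumerate}
\item[(a)] The functions $F^\pm_m$ are log-concave, $f_m=F_m^-F_m^+$, and $f_{l,r}(x_l,\dots,x_r)\le F_l^-(x_l)F_r^+(x_r)$.
\item[(b)] Let $N\ge r$, and condition on all $\Lambda_j$ with $j\le N$, $j\notin(l,r)$. The law of the remaining ones has a density with respect to the bridge $U^{\Lambda_l,\Lambda_r}$. It is proportional to a function $G$ with $\Pb(\Lambda_j\le x_j,\ l<j<r)\le G(x)\le1$.
\item[(c)] Put $P=\sqrt r+\sqrt l$ and $Q=\sqrt r-\sqrt l$. For intervals $J,J'\subset(0,\infty)$ and a Borel set $\cE$ of paths,
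\begin{multline*}
\Pb\big((\Lambda_l,\dots,\Lambda_r)\in\cE,\ \Lambda_l\in J,\ \Lambda_r\in J'\big)\\
\le\sqrt{\Pb(\Lambda_l\in J)\Pb(\Lambda_r\in J')}\ \bigg(\frac{2Pe^{Q^2/(5P^2)}}{\inf J+\inf J'}\bigg)^{r-l}\sup_{y\in J,\,x\in J',\,y\le x}\Pb(U^{y,x}\in\cE).
\end{multline*}
\end{enumerate}
\end{lemma}

\begin{proof}
Remove the largest point $x_j$ from each level $j=l,\dots,r$ in Proposition~\ref{propGUE}(i). What remains is an interlacing array on the levels $l-1,\dots,r-1$. Its largest point on level $j$ is at most $x_j$ for $l\le j<r$. Splitting $x_l$ and $x_r$ off the Vandermonde determinants, we get for $x_l\le\dots\le x_r$
\begin{equation}\label{eqDens}
f_{l,r}(x_l,\dots,x_r)=\frac{\varphi(x_r)}{(l-1)!}\,\E\Big[D_l(x_l)D_r(x_r)\prod_{j=l}^{r-1}\Id_{\Lambda_j\le x_j}\Big].
\end{equation}
This also holds for $l=r$. The identity and the inequality in (a) follow, the latter by Cauchy--Schwarz. The integrand defining $\E D_m(x)^2$ is jointly log-concave in $x$ and the ordered eigenvalues, so $F_m^\pm$ are log-concave by Pr\'ekopa's theorem.

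For (b), apply \eqref{eqDens} to $f_{1,N}$. As a function of the coordinates in $(l,r)$, it has the form $\E[Z\prod_{l<j<r}\Id_{\Lambda_j\le x_j}]$, where $Z\ge0$ is a decreasing function of the array. Divide by $\E Z$ and use positive correlation.

For (c), integrating (a) over the inner coordinates bounds the left side by the supremum in (c) times
\[
\iint_{y\in J,\,x\in J',\,y<x}\sqrt{f_l(y)f_r(x)}\,\sqrt{\frac{(r-1)!}{(l-1)!}}\;e^{-(x-y)(x+y)/4}\frac{(x-y)^{r-l-1}}{(r-l-1)!}\,\D y\,\D x .
\]
Replace $x+y$ by $\inf J+\inf J'$. The last two factors then form a convolution kernel of $L^1$ norm $(4/(\inf J+\inf J'))^{r-l}$, and we apply Young's inequality. It remains to bound $\prod_{j=l}^{r-1}\sqrt j$. With $\e=Q/P\le1$ and the substitution $\sqrt j=(1+z)P/2$,
\[
\frac1{r-l}\int_l^r\log\frac{2\sqrt j}P\,\D j=\frac1{2\e}\int_{-\e}^\e(1+z)\log(1+z)\,\D z=\sum_{i\ge1}\frac{\e^{2i}}{(2i-1)2i(2i+1)} .
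\]
At $\e=1$ this equals $\log2-\frac12<\frac15$. Hence it is at most $\e^2/5$, which proves (c).
\end{proof}

The next estimate holds for all distances between the two indices, and loses no power of $I$.

\begin{lemma}\label{lemTwo}
Let $m<r$, let $I(m,y)$ and $I(r,x)$ be large, and let $k$ be the larger of them. With $q=q(m,y)$ and $q'=q(r,x)$,
\[
\Pb(\Lambda_m>y,\Lambda_r>x)\le Cqq'+C\sqrt{qq'}\,\omega,\qquad\omega=\big(1+(k/r)^{2/3}\big)^{-c(r-m)} .
\]
Moreover, with $D=r^{1/3}-m^{1/3}$,
\begin{equation}\label{eqOmega}
\omega\le e^{-ck^{2/3}D}+e^{-c(r-m)}\qquad\text{and}\qquad\omega\le e^{-ck^{1/2}D}+k^{-c(r-m)} .
\end{equation}
\end{lemma}

\begin{proof}
We have $r-m\ge r^{2/3}D$, and $r^{2/3}\log(1+(k/r)^{2/3})$ increases in $r$. Splitting into cases at $r=k$, respectively at $r=k^{3/4}$, gives \eqref{eqOmega}.

Let $P=\sqrt r+\sqrt m$, $Q=\sqrt r-\sqrt m$ and $\delta=x+y-2P$. Unprimed parameters belong to $(m,y)$ and primed ones to $(r,x)$.

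\emph{Case 1: $\delta\ge0.48\,Q^2/P$.} By concavity, $\log(1+\delta/(2P))\ge(Q/P)^2\log1.24$, and $\log1.24>0.21$. So Lemma~\ref{lemDens}(c) bounds the probability by $C\sqrt{qq'}(1+\delta/(2P))^{-c(r-m)}$. By \eqref{eqSize}, $\delta/P\ge c\min((k/r)^{1/2},(k/r)^{2/3})$, and the claim follows.

\emph{Case 2: $\delta<0.48\,Q^2/P$.} Put $d=u-\sqrt m$ and $d'=\sqrt r-v'$, so that $\delta=d^2/u+d'^2/v'$. By Cauchy--Schwarz and $Q\le P$,
\[
(d+d')^2\le\delta\,(P+d-d')\le0.48\,Q\,(Q+d+d').
\]
This forces $d+d'\le0.98\,Q$. Since $\lambda\le2d$ and $\lambda'=d'(1+\sqrt r/v')$, we obtain
\begin{equation}\label{eqFar}
v'-u\ge Q/50,\qquad v'\ge\sqrt r/50,\qquad\lambda\le2Q,\qquad\lambda'\le51Q .
\end{equation}
The probability is at most the expected product of the numbers of eigenvalues above $y$ on level $m$ and above $x$ on level $r$. By Proposition~\ref{propGUE}(ii) and Lemma~\ref{lemOne}, it suffices to show
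\begin{equation}\label{eqCov}
\int_y^\infty\D\tilde y\int_x^\infty\D\tilde x\,\big|K(r,\tilde x;m,\tilde y)K(m,\tilde y;r,\tilde x)\big|\le Cqq' .
\end{equation}
For the first kernel use $\Re w=u'$ and $|z|=v$. There $|w-z|\ge Q$, so \eqref{eqSteep} gives
\begin{equation}\label{eqK1}
|K(r,\tilde x;m,\tilde y)|\le\frac CQ\sqrt{\frac{u'v}{\lambda\lambda'}}\;\frac{A_{r,\tilde x}(u')}{A_{m,\tilde y}(v)} .
\end{equation}
We claim the matching bound
\begin{equation}\label{eqK2}
|K(m,\tilde y;r,\tilde x)|\le\frac CQ\sqrt{\frac{uv'}{\lambda\lambda'}}\;\frac{A_{m,\tilde y}(u)}{A_{r,\tilde x}(v')} .
\end{equation}
Take $|z|=v'$ and move the line to $\Re w=u$. It cuts the circle at $u\pm\ii\tau_0$, where $\tau_0^2=v'^2-u^2\ge cQ\sqrt r\ge c$. The residue at $w=z$ contributes the integral of $e^{(\tilde x-\tilde y)z}z^{m-r}/(2\pi\ii)$ over the right arc. If $\tilde x>\tilde y$, the second term of $K$ subtracts the same integral over the whole circle, which leaves the left arc. In either case the integrand has its largest modulus at the endpoints of the remaining arc.

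We now bound each contribution in units of $A_{m,\tilde y}(u)/A_{r,\tilde x}(v')$, using \eqref{eqSteep}.
\begin{itemize}
\item The arc contributes at most $v'e^{-\lambda\tau_0^2/(2u)}$.
\item For $w=u+\ii\tau$ with $|\tau|\le\tau_0/2$ we have $v'-|w|\ge\frac38(v'-u)\ge cQ$. This part of the double integral obeys \eqref{eqK2}.
\item For $|\tau|>\tau_0/2$ we have $\big||w|-v'\big|\ge\big||\tau|-\tau_0\big|\,\tau_0/(2v')$, and so $\oint|\D z|/|w-z|\le C\log(2+r/||\tau|-\tau_0|)$. This part contributes at most $Cre^{-\lambda\tau_0^2/(8u)}$.
\end{itemize}
Now $\lambda\tau_0^2/u\ge c\lambda Q\ge cr^{1/3}$. Indeed, $\lambda\ge cm^{1/6}$ by \eqref{eqSize}; use $Q\ge\lambda/2$ if $r\le4m$ and $Q\ge\sqrt r/2$ otherwise. By \eqref{eqFar}, the prefactor in \eqref{eqK2} is at least $c/\sqrt r$. It therefore absorbs the first and third contributions, and \eqref{eqK2} follows.

Multiplying \eqref{eqK1} and \eqref{eqK2} and integrating, we bound the left side of \eqref{eqCov} by
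\[
\frac{C\sqrt{mr}}{Q^2\lambda^2\lambda'^2}\,e^{-I-I'}\le Cqq'\,\frac{\lambda\lambda'}{Q^2}\le Cqq' .\qedhere
\]
\end{proof}

For $k>0$ define the level curve $\beta_k$ by $I(j,\beta_k(j))=k$. By \eqref{eqDer},
\begin{equation}\label{eqSlope}
0<\beta_k'(j)=\frac{\alpha}{\sqrt j\sinh\alpha}\le j^{-1/2} .
\end{equation}
The last lemma of this section controls a crossing of $\beta_k$ within a short block by the values at the two ends.

\begin{lemma}\label{lemMax}
Let $k$ be large, $l\le r\le N$ and $r^{1/3}-l^{1/3}\le k^{-2/3}$. Given all $\Lambda_j$ with $j\le N$, $j\notin(l,r)$, the conditional probability that $\Lambda_j>\beta_k(j)$ for some $j\in[l,r]$ is at most
\[
\Phi=Ce^{-ck^2}+C\sum_{j\in\{l,r\}}\ \sum_{h=0}^{\lfloor k/2\rfloor}e^{-ch^2}\,\Id_{\Lambda_j>\beta_{k-h}(j)} .
\]
\end{lemma}

\begin{proof}
We may assume $r-l\ge2$. Since $r-l\le3(r/k)^{2/3}$, we have $k/6\le r\le2l$. On the level curves $\beta_\kappa$ with $k/8\le\kappa\le2k$, over $[l,r]$, it follows that $\alpha\le C$ and $\lambda\asymp\lambda_0:=l^{1/6}k^{1/3}$. Along such a curve $\D\alpha/\D j=\Or(\alpha/j)$, so $\beta_\kappa''=\Or(l^{-3/2})$. Thus $\beta_\kappa$ differs from its chord by $\Or(1/(k\lambda_0))$.

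Let $U^\kappa$ be the bridge from $\beta_\kappa(l)$ to $\beta_\kappa(r)$. Its total increment is at most $(r-l)/\sqrt l$, and $(r-l)\lambda_0^2\le Cl$. By the Dvoretzky--Kiefer--Wolfowitz inequality, it deviates from the chord by more than $h/\lambda_0$ with probability at most $2e^{-ch^2}$. Hence, for $k/8\le\kappa\le k$ and $0\le h\le k/2$,
\begin{equation}\label{eqBridge}
\Pb\Big(\max_j|I(j,U_j^\kappa)-\kappa|>h\Big)\le Ce^{-ch^2} .
\end{equation}

We first show the rough bound
\begin{equation}\label{eqRough}
\Pb\big(\Lambda_j>\beta_{k/4}(j)\text{ for some }j\in[l,r]\big)\le\tfrac14 .
\end{equation}
By Proposition~\ref{propGUE}(iii) and Lemma~\ref{lemOne}, there is an absolute $M$ such that, with probability at least $7/8$, $\Lambda_j\in[2\sqrt j-Mj^{-1/6},\beta_{k/8}(j)]$ for both $j=l$ and $j=r$. Apply Lemma~\ref{lemDens}(c) to these two intervals. The middle factor is bounded, because $r-l\le Cl^{2/3}$. The bridge is increasing in its endpoints, so the last factor is at most $Ce^{-ck^2}$ by \eqref{eqBridge}. This proves \eqref{eqRough}.

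If an endpoint lies above $\beta_k$, there is nothing to prove. Otherwise let $h\le k/2$ be the largest integer such that both endpoints lie on or below $\beta_{k-h}$. By stochastic monotonicity we may raise both endpoints to $\beta_{k-h}$, raising the values after $r$ as needed to keep the order. By Lemma~\ref{lemDens}(b), the conditional probability is then at most
\[
\frac{\Pb(U_j^{k-h}>\beta_k(j)\text{ for some }j)}{\Pb(\Lambda_j\le U_j^{k-h},\ l<j<r)},
\]
with $\Lambda$ and $U^{k-h}$ independent. The numerator is at most $Ce^{-ch^2}$ by \eqref{eqBridge}. The denominator is at least $1/2$ by \eqref{eqBridge} and \eqref{eqRough}. Finally, either $h=\lfloor k/2\rfloor$ or one endpoint lies above $\beta_{k-h-1}$, so the ratio is at most $\Phi$.
\end{proof}

\section{General initial condition}

We sort the points of the barrier in \eqref{eqBarrier} by height and position. A \emph{cell of level $k$} is a nonempty set of the form
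\[
B=\{m:\ b_m<\infty,\ \lfloor I_m\rfloor=k,\ \lfloor k^{2/3}m^{1/3}\rfloor=i\},\qquad i\in\Z .
\]
Put $m_B=\max B$, $W_B=W(k,m_B)$ and $S=\sum_BW_B$. Consider the events
\begin{align*}
\cA_B&=\{\Lambda_m>b_m\text{ for some }m\in B\},\\
\cE_m&=\{\Lambda_m>b_m,\ \text{and }\Lambda_j-b_j<\Lambda_m-b_m\text{ for }0<|j-m|\le L_m\}.
\end{align*}
Let $k$ be large, and let $\Phi_B$ be the function of Lemma~\ref{lemMax} for $l=\min B$, $r=\max B$. By Lemma~\ref{lemOne} and \eqref{eqW}, we have $q_m\asymp W_B$ for $m\in B$, and the indicators in $\Phi_B$ have expectation at most $Ce^hW_B$. Hence
\begin{equation}\label{eqCell}
\Pb(\cA_B)\le\E\Phi_B\le CW_B .
\end{equation}
Suppose that $\cE_m$ and $\cE_j$ both occur, where $m\ne j$ lie in cells of large levels, and let $k_*$ be the larger level. Then $|j-m|>\min(L_m,L_j)$, and therefore
\begin{equation}\label{eqSep}
|j^{1/3}-m^{1/3}|\ge c_1k_*^{-1/3}
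\end{equation}
for an absolute $c_1>0$. In particular, the events $\cE_m$ of one cell are disjoint.

\begin{proof}[Proof of Theorem~\ref{thmMain}]
Since $p\ge\Pb(\Lambda_m>b_m)$, Lemma~\ref{lemOne} gives $R:=\min_m\lfloor I_m\rfloor\ge c|\log p|$ if $p_0$ is small. So all levels are large.

For cells $B,B'$ of levels $k,k'$, write $k_*=\max(k,k')$ and $D=|m_B^{1/3}-m_{B'}^{1/3}|$. We use three elementary facts.
\begin{enumerate}
\item[(A)] Given $B$ and $k'$, at most $2\ell k'^{2/3}+4$ cells $B'$ of level $k'$ have $D$ in a given interval of length $\ell$.
\item[(B)] If $D\le1$, then $m_B\asymp m_{B'}$, and so $\min(W_B,W_{B'})\le C\sqrt{W_BW_{B'}}\,e^{-|k-k'|/2}$.
\item[(C)] For symmetric $G\ge0$, we have $\sum_{B,B'}\sqrt{W_BW_{B'}}\,G(B,B')\le S\sup_B\sum_{B'}G(B,B')$.
\end{enumerate}

\emph{Step 1: $S\le Cp$.} Take any finite family of cells, of total weight $S_0$. Let $Y$ count those with $\Lambda_{m_B}>b_{m_B}$, so that $\E Y\asymp S_0$. By Lemma~\ref{lemTwo}, the first bound in \eqref{eqOmega}, and (B), two distinct cells are both counted with probability at most $CW_BW_{B'}+C\sqrt{W_BW_{B'}}\,G$, where
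\[
G=e^{-ck_*^{2/3}D}\big(e^{-|k-k'|/4}+\Id_{D>1}\big)+e^{-c|m_B-m_{B'}|} .
\]
The integers $m_{B'}$ are distinct, so (A) gives $\sum_{B'}G\le C$. By (C), $\E Y^2\le C(S_0+S_0^2)$. Thus $p\ge(\E Y)^2/\E Y^2\ge c\min(S_0,1)$. For small $p_0$ this yields $S\le Cp$.

\emph{Step 2: there is rarely more than one local maximum.} Let $\mathcal N=\sum_m\Id_{\cE_m}$. By \eqref{eqCell} and Borel--Cantelli, almost surely only finitely many $m$ satisfy $\Lambda_m>b_m$. Ties have probability zero, so $p=\Pb(\mathcal N\ge1)$ and
\[
0\le\E\mathcal N-p\le\E\,\mathcal N(\mathcal N-1)\le\sum\Pb(\cA_B\cap\cA_{B'}).
\]
The sum runs over the pairs of distinct cells that contain indices satisfying \eqref{eqSep}.

If $D\le1$ and $k_*>2\min(k,k')$, then \eqref{eqCell} and (B) bound the summand by $C\sqrt{W_BW_{B'}}\,e^{-k_*/4}$. By (A) and (C), these pairs contribute at most $Ce^{-cR}S$.

Consider any other pair in the sum. In the coordinate $m^{1/3}$, a cell of level $k$ has diameter at most $k^{-2/3}$. Hence $D\ge c_1k_*^{-1/3}/2$, and both diameters are at most $D/4$. So one cell lies entirely to the left of the other. Let $d\ge1$ be their distance as subsets of $\Z$. Applying Lemma~\ref{lemMax} to one cell after the other gives $\Pb(\cA_B\cap\cA_{B'})\le\E[\Phi_B\Phi_{B'}]$. Expand the product, and apply Lemma~\ref{lemTwo} and the second bound in \eqref{eqOmega} to each term. The weights $e^{-ch^2}$ absorb the factors $e^h$, and we get
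\[
\Pb(\cA_B\cap\cA_{B'})\le CW_BW_{B'}+C\sqrt{W_BW_{B'}}\,\big(e^{-ck_*^{1/6}-cD}+R^{-cd}\big).
\]
Given $B$, each value of $d$ occurs for at most two cells $B'$. By (A) and (C) we conclude that
\begin{equation}\label{eqStep2}
|\E\mathcal N-p|\le C(S+R^{-c})S .
\end{equation}

\emph{Step 3: the first moment.} Summing Lemma~\ref{lemLocal} below over all cells gives $|\E\mathcal N-\sum_mq_m\pi_m|\le CR^{-1/4}S$. Together with \eqref{eqStep2}, $S\le Cp$ and $R\ge c|\log p|$, this proves \eqref{eqMain}.
\end{proof}

\begin{lemma}\label{lemLocal}
For every cell $B$ of large level $k$,
\[
\Big|\sum_{j\in B}\big(\Pb(\cE_j)-q_j\pi_j\big)\Big|\le Ck^{-1/4}W_B .
\]
\end{lemma}

\begin{proof}
Let $m=m_B$, and write $b,u,v,\lambda,\alpha,q$ for the values at $(m,b_m)$. If $B$ has more than one element, then $m\ge k/6$. So if $m<\sqrt k$, then $B=\{m\}$ and $L_m=0$, and the claim is Lemma~\ref{lemOne}. Assume $m\ge\sqrt k$ and set
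\[
\e=k^{-1/2},\qquad L=\lceil2m^{2/3}k^{-1/3}\rceil,\qquad l=m-L,\qquad r=m+L .
\]
By \eqref{eqSize}, $L\le C\e v\lambda\le C\e m$. The events $\cA_B$ and $\cE_j$, $j\in B$, depend only on $(\Lambda_l,\dots,\Lambda_r)$, and we regard them as sets of increasing sequences $(x_l,\dots,x_r)$. On such sequences let $\nu_j$, $j\in B$, be the infinite measure with density
\[
\frac{\chi_j\sqrt j}{2\pi\lambda_j^2}\,\frac{A_{r,x_r}(u_j)}{A_{l,x_l}(v_j)}=\lambda_jq_j\,u_j^{r-j}v_j^{j-l}\,e^{-u_j(x_r-b_j)+v_j(x_l-b_j)} .
\]
We use the same symbol for the measure and its density. Under $\nu_j$, the coordinate $x_j$ has density $\lambda_jq_je^{-\lambda_j(x_j-b_j)}$. Given $x_j$, the increments are independent exponentials, of rate $u_j$ after $j$ and of rate $v_j$ before $j$. Consequently
\[
\nu_j(\cE_j)=q_j\pi_j .
\]
Write $\nu=\nu_m$. We show that $f_{l,r}$ is nearly dominated by $\nu$, and then compare total masses.

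\emph{Step 1: domination.} Let
\[
x^\circ=u+\frac ru=b+\frac Lu,\qquad y^\circ=v+\frac lv=b-\frac Lv,\qquad H=\sqrt{\frac{\e\lambda}u},\qquad H'=\sqrt{\frac{\e\lambda}v} .
\]
Then $u(r,x^\circ)=u$ and $v(l,y^\circ)=v$, while $\lambda(r,x^\circ)=\lambda-L/u$ and $\lambda(l,y^\circ)=\lambda-L/v$. Consider the box $|x-x^\circ|\le H$, $|y-y^\circ|\le H'$. Within it $\lambda(r,x)^2$ and $\lambda(l,y)^2$ vary by $\Or(uH')$. This is $\Or(\e\lambda^2)$ by \eqref{eqSize} and $m\ge\sqrt k$. So $\lambda(r,x)$ and $\lambda(l,y)$ equal $\lambda(1+\Or(\e))$, and the values of $u,v,I$ at these points are comparable to $u,v,k$.

Lemmas~\ref{lemOne} and~\ref{lemDens}(a), with the formulas for $A(u)/A(v)$ and $A(u)A(v)$, give on the box
\[
F_r^+(x)=\frac{A_{r,x}(u(r,x))}{\sqrt{2\pi}\,\lambda}(1+\Or(\e)),\qquad F_l^-(y)=\frac{\chi_m\sqrt m}{\sqrt{2\pi}\,\lambda\,A_{l,y}(v(l,y))}(1+\Or(\e)).
\]
The function $x\mapsto\log\big(A_{r,x}(u(r,x))/A_{r,x}(u)\big)$ vanishes at $x^\circ$ together with its derivative. Its second derivative is $-u(r,x)/\lambda(r,x)$, so the function is $\Or(\e)$ on the box. In the same way we may replace $v(l,y)$ by $v$, the second derivative now being $v(l,y)/\lambda(l,y)$. Therefore
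\begin{equation}\label{eqBox}
\log\big(F_l^-(x_l)F_r^+(x_r)/\nu\big)=\Or(\e)\qquad\text{for }|x_r-x^\circ|\le H,\ |x_l-y^\circ|\le H' .
\end{equation}
The left side is a concave function of $(x_l,x_r)$, because $\log\nu$ is affine. Outside the box it can thus grow only linearly, and Lemma~\ref{lemDens}(a) gives, everywhere,
\begin{equation}\label{eqDom}
f_{l,r}\le\nu\,e^{C\e Z},\qquad Z=1+\frac{|x_r-x^\circ|}H+\frac{|x_l-y^\circ|}{H'} .
\end{equation}

We also claim that
\begin{equation}\label{eqNuj}
|\log(\nu_j/\nu)|\le C\e Z,\qquad j\in B .
\end{equation}
For $j\ne m$ we have $m\ge k/6$, so $\alpha\asymp(k/m)^{1/3}$ and $(m-j)/m=\Or(\alpha/k)$. From $\sinh2\alpha-2\alpha=I/m$ we see that $\log(u_j/u)$ and $\log(v_j/v)$ are $\Or(\alpha/k)$. The proof of \eqref{eqBox} applies equally to $\nu_j$, on the box of the same size centred at $u_j+r/u_j$ and $v_j+l/v_j$. These centres differ from $x^\circ$ and $y^\circ$ by $\Or(\lambda\alpha/k)=\Or(1/\lambda)=\Or(k^{-1/4}H)$. So the affine function $\log(\nu_j/\nu)$ is $\Or(\e)$ on the box of half the size, which proves \eqref{eqNuj}.

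\emph{Step 2: two estimates under $\nu$.} The variable $X=\lambda(x_m-b)$ has density $qe^{-X}$. Each of $x_r-x^\circ$ and $x_l-y^\circ$ is $X/\lambda$ plus or minus a sum of $L$ centred exponentials, of rate $u$ and $v$ respectively. We have $uH\ge vH'\ge c\sqrt L$ and $\lambda H'\ge\lambda H\ge ck^{1/4}$. Hence, for an absolute $c_2>0$,
\begin{equation}\label{eqMom}
\E_\nu[e^{c_2Z}\mid X]\le Ce^{k^{-1/4}|X|} .
\end{equation}
Next,
\begin{equation}\label{eqLow}
\nu(\cA_B\mid X=-h)\le Ce^{-ch^2},\qquad h>0 .
\end{equation}
This is trivial if $B=\{m\}$. Otherwise let $j\in B$. By \eqref{eqSlope} and $j\ge m-v\lambda=v^2$, we have $b_j\ge\beta_k(j)\ge b-C/\lambda-(m-j)/v$. Writing $x_j=x_m-\Gamma_{m-j}/v$, we see that $\cA_B$ requires $\Gamma_i-i<-(h-C)v/\lambda$ for some $i\le3(m/k)^{2/3}\le Cv^2/\lambda^2$. Since $\E e^{-z(\Gamma_1-1)}\le e^{z^2/2}$ for $z\ge0$, Doob's inequality gives \eqref{eqLow}.

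\emph{Step 3: comparison of masses.} Let $\cG=\{X>-\frac14\log k\}$, so that $\nu(\cG)=qk^{1/4}$. By \eqref{eqMom}, and by \eqref{eqLow} with Cauchy--Schwarz,
\begin{equation}\label{eqErr}
\int_\cG(e^{C\e Z}-1)\,\D\nu\le C\e k^{1/4}q=Ck^{-1/4}q,\qquad\int_{\cA_B\setminus\cG}e^{C\e Z}\,\D\nu\le Cq/k .
\end{equation}
Lemma~\ref{lemOne} and $\partial_x^2I=\Or(\lambda^2/k)$ give $\Pb(\cG)=qk^{1/4}(1+\Or(\e))$. Thus, by \eqref{eqDom},
\[
\int_\cG|f_{l,r}-\nu|=2\int_\cG(f_{l,r}-\nu)_++\nu(\cG)-\Pb(\cG)\le Ck^{-1/4}q .
\]
Adding the second bound in \eqref{eqErr}, we get $\int_{\cA_B}|f_{l,r}-\nu|\le Ck^{-1/4}q$. Likewise, \eqref{eqNuj} and \eqref{eqErr} give $\int_{\cA_B}\max_{j\in B}|\nu_j-\nu|\le Ck^{-1/4}q$. The sets $\cE_j$, $j\in B$, are disjoint subsets of $\cA_B$, so the lemma follows.
\end{proof}

\section{Periodic initial condition}\label{secPer}

From now on $n=t$ and $s=(2+a)t$, and constants may depend on $a$ and on the initial condition or its law. We write
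\[
k=t+1-m,\qquad\mu=m/t,\qquad y=(s-x_k(0))/t,
\]
so that $I_m=tI(\mu,y)$. By \eqref{eqBarrier} and Lemma~\ref{lemOne}, for any deterministic initial condition,
\begin{equation}\label{eqUnion}
p\le CT,\qquad T=\sum_m\tau_m,\qquad\tau_m=\frac{e^{-I_m}}{1+I_m},
\end{equation}
and $q_m\le C\tau_m$ if $I_m\ge1$.

We first set up the Laplace method for a general smooth $\psi$, since it is needed again in the next section. Fix $\theta$ and let $(\mu_*,y_*)=(\bar u\bar v,\bar u+\bar v)$. At this point $u=\bar u$, $v=\bar v$ and $\nabla I=(-\psi,\theta)$. The convex function
\[
J(\mu,y)=I(\mu,y)-\theta y-(1-\mu)\psi(\theta)+g(\theta)
\]
has its minimum $0$ there, with a positive definite Hessian $\mathsf Q$ of determinant $1/(\bar u\bar v)$. In particular $J\ge c\min(\varrho,\varrho^2)$, where $\varrho$ is the distance to $(\mu_*,y_*)$. With $r=(2+a)\theta-g(\theta)$ we have the identity
\begin{equation}\label{eqTilt}
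e^{-I_m}=\frac{\bar u}{\bar v}\,e^{-tr}\,e^{\theta x_k(0)-k\psi}\,e^{-tJ(\mu,y)} .
\end{equation}
Write $m=t\mu_*+z\sqrt t$. Since $I\ge c$ near $(\mu_*,y_*)$ and $J\ge c$ elsewhere,
\begin{equation}\label{eqDomin}
\frac{t\,e^{-tJ}}{1+I_m}\le Ce^{-tJ/2}\le Ce^{-c|z|} .
\end{equation}
Moreover,
\begin{equation}\label{eqq}
q_m\sim\frac{\sqrt{\bar u\bar v}}{2\pi t\,\theta^3}\,e^{-I_m}\qquad\text{as }t\to\infty\text{ and }(\mu,y)\to(\mu_*,y_*).
\end{equation}
Finally, $g-\psi$ is the Legendre transform of $I$ evaluated at $(-\psi,\theta)$. Differentiating in $\theta$ gives
\begin{equation}\label{eqgDer}
g'=y_*+(1-\mu_*)\psi',\qquad g''=(1-\mu_*)\psi''+(-\psi',1)\,\mathsf Q^{-1}(-\psi',1)^{T} .
\end{equation}
If $\sigma^2:=(1-\mu_*)\psi''\ge0$, then $g''>0$. For a standard normal $\xi$, a Gaussian integration then gives
\begin{equation}\label{eqGauss}
\int_\R\E\exp\Big(-\tfrac12\,\mathsf Q[z,\psi'z+\sigma\xi]\Big)\,\D z=\sqrt{\frac{2\pi\bar u\bar v}{g''}},
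\end{equation}
where $\mathsf Q[\cdot,\cdot]$ is the quadratic form of $\mathsf Q$.

We also need two classical formulas for random walks with an exponential component \cite[Section XII.5]{Fel71}. Let $V_j$ be the partial sums of i.i.d.\ nonnegative variables, independent of $\Gamma$. Then
\begin{equation}\label{eqQueue}
\begin{aligned}
\Pb(\Gamma_j<\bar uV_j\ \forall j\ge1)&=\theta/\bar u&&\text{if }\E e^{-\theta V_1}=1-\theta/\bar u,\\
\Pb(\Gamma_j>\bar vV_j\ \forall j\ge1)&=1-\bar v\,\E V_1&&\text{if }\bar v\,\E V_1<1 .
\end{aligned}
\end{equation}
Note that $1-\theta/\bar u=e^{-\psi}$. By Jensen's inequality, the first condition implies $\bar u\,\E V_1>1$.

\begin{proof}[Proof of Theorem~\ref{thmPer}]
For $\psi(\theta)=\theta$ we have $\sigma=0$, so $g$ is strictly convex. Also $g(\theta)\sim2\theta$ as $\theta\to0$, and $g\ge\psi+\theta^2/2$. Hence $g'=2+a$ has a unique solution, and $r>0$ there.

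Now $\theta x_k(0)-k\psi=\theta\eta_k$, and \eqref{eqgDer} gives $y-y_*=\mu-\mu_*+\Or(1/t)$. By \eqref{eqUnion}, \eqref{eqTilt} and \eqref{eqDomin} we have $p\to0$. So Theorem~\ref{thmMain} gives $p\sim\sum_mq_m\pi_m$.

For bounded $z$, we have $tJ=\frac12\mathsf Q[z,z]+o(1)$ and $\pi_m=\Pi_k+o(1)$. To see the latter, note that $\pi_m$ arises from $\Pi_k$ by restricting to $j\le L_m\asymp t^{1/3}$ and replacing $\bar u,\bar v$ by $u(\mu,y),v(\mu,y)$. Since $\bar v<1<\bar u$, the probability that a condition with $j>M$ fails tends to zero as $M\to\infty$, uniformly for rates near $\bar u,\bar v$. The probability of the first $M$ conditions is continuous in the rates.

Sum over each residue class of $k$ modulo $d$. By \eqref{eqTilt}, \eqref{eqq}, \eqref{eqGauss} and dominated convergence, justified by \eqref{eqDomin},
\[
\sqrt t\,e^{tr}\sum_mq_m\pi_m\longrightarrow\frac{\bar u}{\bar v}\,\frac{\sqrt{\bar u\bar v}}{2\pi\theta^3}\sqrt{\frac{2\pi\bar u\bar v}{g''}}\cdot\frac1d\sum_{k=1}^de^{\theta\eta_k}\Pi_k .
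\]
This is the claimed constant. If $k$ maximizes $\eta_k$, then $x_k(0)-x_{k-j}(0)\ge j\ge x_{k+j}(0)-x_k(0)$. By \eqref{eqQueue} with $V_j=j$, it follows that $\Pi_k\ge(1-\bar v)\theta/\bar u>0$.
\end{proof}

\section{Renewal initial condition}

Theorem~\ref{thmMain} is uniform in the initial condition, so it can be applied conditionally on the gaps. We then average by an exponential change of measure, as in \cite{BR60}.

\begin{proof}[Proof of Theorem~\ref{thmRen}]
\emph{Step 1: the two exponents.} We have $u_\pm v_\pm=\theta^2/(4\sinh^2(\psi_\pm/2))$. Since $\psi_+\ge\theta$, it follows that $u_+v_+<1$, and $g_+''>0$ by \eqref{eqgDer}. Existence and uniqueness of $\theta_+$ now follow as in the proof of Theorem~\ref{thmPer}. For the corresponding $J$,
\begin{equation}\label{eqrplus}
r_+=I(1,2+a)-J(1,2+a)<I(1,2+a).
\end{equation}

Let $\ell(\mu,\theta)=\max_y(\theta y-I(\mu,y))$. It is concave in $\mu$, and $\partial_\theta\ell=\sqrt{\theta^2+4\mu}$. Since $\psi_-$ is concave, the function
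\[
\tilde g(\theta)=\max_{\mu\ge1}\big(\ell(\mu,\theta)+(1-\mu)\psi_-(\theta)\big)
\]
is strictly convex. It lies between $\ell(1,\cdot)$ and $g_-$. It equals the former where $u_-v_-\le1$ and the latter where $u_-v_-\ge1$, so it is differentiable. As $g_-(\theta)\sim2\theta$ near $0$ and $\ell(1,\theta)\ge\theta^2/2$, there is a unique $\tilde\theta$ with $\tilde g'(\tilde\theta)=2+a$. If $u_-v_->1$ at $\tilde\theta$, then $\theta_-=\tilde\theta$. Otherwise $\theta_-$ does not exist, $\partial_\theta\ell(1,\tilde\theta)=2+a$, and
\begin{equation}\label{eqAbsent}
(2+a)\tilde\theta-\tilde g(\tilde\theta)=I(1,2+a).
\end{equation}

\emph{Step 2: change of measure.} Let $p$ be the tail probability conditional on the gaps. The sum $T$ in \eqref{eqUnion} is almost surely finite. Fix $\delta_0$ so small that on $\{T\le\delta_0\}$ Theorem~\ref{thmMain} applies, with an error of at most $1/2$. Then $p=\sum_m\tau_m\Psi_m$, where
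\[
\Psi_m=\frac{q_m\pi_m}{\tau_m}\cdot\frac p{\sum_jq_j\pi_j}\quad\text{if }T\le\delta_0,\qquad\Psi_m=\frac pT\quad\text{otherwise},
\]
and $0\le\Psi_m\le C$.

For $k\ge0$ use $(\theta,\psi)=(\theta_+,\psi_+)$, and for $k<0$ use $(\tilde\theta,\psi_-)$. In both cases $e^{\theta x_k(0)-k\psi}$ is the density of a probability measure $\Pb_k$. Under it the gaps remain independent, and the $|k|$ gaps between the particles $0$ and $k$ are tilted to have mean $\psi'$ and variance $|\psi''|$. By \eqref{eqTilt},
\begin{equation}\label{eqTerm}
\E[\tau_m\Psi_m]=\frac{\bar u}{\bar v}\,e^{-tr}\,\E_k\Big[\frac{e^{-tJ}\,\Psi_m}{1+I_m}\Big].
\end{equation}

Suppose that $\theta_-$ does not exist. For $\mu\ge1$ we have $J\ge g_-(\tilde\theta)-\tilde g(\tilde\theta)$, and $J\ge c\mu$ for large $\mu$. By \eqref{eqAbsent}, the terms with $k<0$ then sum to at most $Cte^{-tI(1,2+a)}$. This is negligible by \eqref{eqrplus}.

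It remains to evaluate the sum over $k\ge0$, and the sum over $k<0$ when $\theta_-$ exists. In both cases $g'=2+a$, and $1-\mu_*$ is nonzero and has the sign of the range of $k$ in question. By \eqref{eqDomin}, it suffices to find the limit of \eqref{eqTerm}, multiplied by $te^{tr}$, for $m=\lfloor t\mu_*+z\sqrt t\rfloor$ with $z$ fixed. By \eqref{eqgDer} and the central limit theorem, under $\Pb_k$
\begin{equation}\label{eqCLT}
\sqrt t\,(y-y_*)\Longrightarrow\psi'z+\sigma\xi .
\end{equation}

\emph{Step 3: the conditional probability is small.} Let $\zeta^{\rm L}$ and $\zeta^{\rm R}$ be the gaps immediately to the left and to the right of particle $k$. For $k>0$ the first is tilted and the second is not. For $k<0$ it is the other way round. In both cases $\E_ke^{-\theta\zeta^{\rm L}}=e^{-\psi}$, and hence $\bar u\,\E_k\zeta^{\rm L}>1$. Also $\theta\,\E_k\zeta^{\rm R}\le\psi$, because $\psi_+\ge\theta$ and $\psi_-$ is concave. Hence $\bar v\,\E_k\zeta^{\rm R}\le\psi/(e^\psi-1)<1$.

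By the law of large numbers, in $\Pb_k$-probability,
\[
\sup_{j\ge1}\frac{|b_j/\sqrt t-\bar y(j/t)|}{1+j/t}\to0,
\]
where $\bar y$ is continuous and piecewise linear, with break points $(\mu_*,y_*)$ and $(1,2+a)$. The piece to the left of $\mu_*$ has slope $\E_k\zeta^{\rm R}<1/\bar v$, and the piece to the right has slope $\E_k\zeta^{\rm L}>1/\bar u$. Away from $\mu_*$ these pieces therefore lie strictly above the lines $\bar v+\mu/\bar v$ and $\bar u+\mu/\bar u$ respectively, both of which are at least $2\sqrt\mu$. The third piece is $1+a+\mu$. It follows that $\bar y(\mu)-2\sqrt\mu\ge c(1+\mu)$ for all $\mu\ge0$.

Since $I(\mu,y)\ge(y-2\sqrt\mu)_+^2/2$, with $\Pb_k$-probability tending to one we have $I_j\ge c(t+j)$ for all $j$. So $T\to0$, and Theorem~\ref{thmMain} gives $p/\sum_jq_j\pi_j\to1$ in $\Pb_k$-probability.

\emph{Step 4: the limit.} As in the proof of Theorem~\ref{thmPer}, the two strict drift inequalities allow us to replace $\pi_m$ by the probability of its first $M$ conditions at the rates $\bar u,\bar v$. The error tends to zero in $L^1(\Pb_k)$ as $t\to\infty$ and then $M\to\infty$; here we use $L_m=o(|k|)$. The truncated quantity depends on $2M$ gaps only, so it is asymptotically independent of the variable in \eqref{eqCLT}. By \eqref{eqQueue}, its mean tends to $(\theta/\bar u)(1-\bar v\,\E_k\zeta^{\rm R})$ as $M\to\infty$.

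By \eqref{eqq}, \eqref{eqGauss} and dominated convergence, the sum of \eqref{eqTerm} over the range of $k$ in question is therefore asymptotic to
\[
\frac{\bar u^2e^{-tr}}{\theta^3\sqrt{2\pi t\,g''}}\cdot\frac\theta{\bar u}\,\big(1-\bar v\,\E_k\zeta^{\rm R}\big).
\]
Since $\E_k\zeta^{\rm R}$ equals $1$ for $k>0$ and $\psi_-'(\theta_-)$ for $k<0$, these are the two terms of \eqref{eqRen}.
\end{proof}

\end{document}
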